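# THE DIRECTED STEINER CYCLE PROBLEM WITH A FIXED NUMBER OF TERMINALS IS POLYNOMIAL WHEN TWO VISITS ARE ALLOWED

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed minimum Steiner cycle problem asks for a cheapest cycle through $k$ given terminals. Deciding whether such a cycle exists is NP-complete already for $k=2$. We show that this hardness disappears once vertices may be visited twice. For every fixed $k$, a cheapest closed walk through $k$ terminals that obeys given bounds on the number of visits can be found in deterministic polynomial time, provided every non-terminal has bound at least 2. The digraph and the nonnegative costs are arbitrary. More generally, a cheapest integral circulation with connected support can be found in polynomial time when a fixed number of arcs have positive lower bounds and all other arcs have capacity at least 2. The exponent depends on $k$. For arbitrary visit bounds and integer costs at most $C$, we also give a randomized $2^k(nC)^{O(1)}$-time algorithm that finds a walk of at most optimal cost exceeding each bound by at most two.

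**Keywords:** Steiner cycle, directed graphs, congestion, connected flow, waypoint routing

**Mathematics Subject Classification:** 68Q25, 05C20, 05C85, 90C27

## 1 INTRODUCTION

A basic routing task is to find a cheap round trip through $k$ prescribed vertices of a network, called terminals. If the network can be used without limit, it suffices to try every order of the terminals and join them by shortest paths. In the *minimum Steiner cycle problem* (SCP), no vertex may be used twice. Steinová [13] proved that, unless $P=NP$, directed SCP has no polynomial approximation ratio even for four terminals, and asked in which setting the directed problem becomes hard. The hardness comes from the theorem of Fortune, Hopcroft and Wyllie [8], by which finding any directed cycle through two given vertices is NP-hard.

We locate a sharp boundary in terms of the number of visits. Every vertex receives an upper bound on its visits, and we seek a cheapest closed walk through the terminals within these bounds. With capacities on edges, this is known as waypoint routing [2, 5]. With prescribed amounts of flow on some arcs, it is the connected flow problem [10].

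The two extreme cases are understood. Mannens, Nederlof, Swennenhuis and Szilágyi [10] showed that connected flow is NP-complete with two demand arcs and unit capacities, and fixed-parameter tractable without capacities. The papers [5, 10] also treat structurally restricted digraphs. For undirected SCP, there is a randomized $2^kn^{O(1)}$-time algorithm for unit costs [4]. For arbitrary costs and fixed $k$, polynomial solvability follows from the minimum-sum disjoint paths algorithm of Zhao and Xiao [15].

The closest work on small capacities in general digraphs concerns paths with prescribed ends. For a fixed number of pairs, Giannopoulou, Kawarabayashi, Kreutzer and Kwon [9] either rule out disjoint paths or find paths using each vertex at most twice. This neither minimizes cost nor decides whether paths of the second kind exist. Their conjecture that the latter question is polynomial was refuted by Bentert et al. [3]: routing $3q-1$ pairs with at most $q$ paths per vertex is NP-complete for every constant $q$.

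Closed walks behave differently. Our main result is that, for every fixed $k$, **the optimum can be computed exactly in polynomial time whenever every non-terminal may be visited at least twice**. We prove the corresponding statement for connected circulations, with lower bounds and capacities given in binary. To our knowledge, even feasibility with two visits per vertex was not known to be polynomial for every fixed $k$.

The proof shows that an optimal solution is an ordinary minimum-cost flow plus a number of shortest paths bounded in terms of $k$. Augmenting along a negative cycle can disconnect a solution only by emptying arcs that carry one unit. When capacities are at least two, the flow on such arcs can be changed in both directions. After a few paths are set aside, this lets us split every disconnecting cycle into simpler ones. Oppositely directed paths that overlap repeatedly need separate treatment. The same configuration appears in the work of Feldman and Ruhl [7] on directed Steiner networks.

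The exponent of our algorithm comes from the directed Erdős–Pósa theorem [11] and is very large. We therefore add a randomized algorithm that is single-exponential in $k$ and pseudo-polynomial in the costs, but may exceed each visit bound by two. It adapts the determinant sum of Wahlström [14] and the cancellation idea of Cygan et al. [6].

Section 2 contains the definitions, Section 3 the exact algorithm, and Section 4 the randomized algorithm. Section 5 summarizes the results.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a loopless digraph with $n$ vertices, $m$ arcs and costs $c:E\to\mathbb Z_{\ge0}$. Rational costs can be scaled. Unless stated otherwise, paths and cycles are directed and simple. We write $P[x,y]$ for the part of a path or cycle from $x$ to $y$. Connectivity and components always refer to the underlying undirected graph.

A walk is identified with the vector counting its uses of each arc. For $z\in\mathbb Z^E$, put $c(z)=\sum_e c(e)z(e)$. The *balance* of $z$ at a vertex is its inflow minus its outflow. A *circulation* is a nonnegative integer vector with all balances zero. It is a sum of cycles, and it comes from a closed walk exactly when its support is connected.

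**Definition 1.** In the *Steiner walk problem* $k$-SWP, we are given $G$, $c$, a set $K$ of $k\ge2$ terminals and a bound $u(v)\ge1$ for each vertex. The task is to find a cheapest closed walk that visits every terminal and visits each vertex $v$ at most $u(v)$ times, or to report that none exists.

Directed SCP is the case $u\equiv1$.

**Definition 2.** In the *connected circulation problem* $k$-CCP, we are given $G$, $c$ and integer bounds $0\le\ell(e)\le u(e)\le\infty$ on the arcs, where $D=\{e:\ell(e)>0\}$ has $k\ge1$ elements. A *tour* is a circulation $f$ with $\ell\le f\le u$ and connected support. The task is to find a cheapest tour, or to report that none exists.

A *forward step* traverses an arc $e$ in its direction at cost $c(e)$. A *backward step* traverses it in the opposite direction at cost $-c(e)$. A *step cycle* is a closed walk of steps without repeated vertices. Every closed walk of steps with negative cost contains a negative step cycle. A negative step cycle uses each arc at most once, and we identify it with its vector in $\{0,\pm1\}^E$.

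For an integer vector $b$ with $\ell\le b\le u$, a forward step on $e$ is *residual* if $b(e)<u(e)$, and a backward step is residual if $b(e)>\ell(e)$. We use two standard facts [1]. Any other integer vector with the same bounds and balances differs from $b$ by a sum of residual step cycles with nonzero vectors. A cheapest integer vector with given bounds and balances can be computed in polynomial time.

**Lemma 1** (Reed, Robertson, Seymour and Thomas [11])**.** There is a function $t$ such that every digraph has either $s$ vertex-disjoint cycles or a set of at most $t(s)$ vertices meeting all its cycles.

## 3 AN EXACT ALGORITHM FOR CAPACITIES AT LEAST TWO

Put $g(k)=2t(9k+1)+16k$.

**Theorem 1.** Instances of $k$-CCP with $u(e)\ge2$ for all $e\notin D$ can be solved deterministically in time $n^{O(g(k))}L^{O(1)}$, where $L$ is the input length.

The assumption on $u$ holds throughout this section. We first remove ties between costs.

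Let $N=n+\sum_e\ell(e)$. If a tour exists, some optimal tour has all entries at most $N$. Indeed, decompose an optimal tour into cycles. Keep at most $\sum_e\ell(e)$ of them to meet the lower bounds, and at most $n-1$ more to cover a spanning tree of its support.

Number the arcs $e_1,\dots,e_m$ and replace $c(e_i)$ by $2^{m+1}Nc(e_i)+2^i$. Every tour optimal for the new costs is optimal for the old ones. We may therefore assume that the costs are *generic*: all are positive, and $c(z)\ne0$ for every nonzero $z\in\{0,\pm1\}^E$.

Theorem 1 will follow from this description of the optimum.

**Theorem 2.** Suppose that the costs are generic and $u(e)\ge2$ for all $e\notin D$. Every optimal tour can be written as
$$f=b+Q_1+\dots+Q_r,\qquad r\le g(k),$$
where

1. $b$ is the unique cheapest integer vector between $\ell$ and $u$ with its balances;
2. each $Q_i$ is the unique cheapest path between its ends that uses only arcs with $b(e)<u(e)$.

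Fix an optimal tour $f$.

### 3.1 Chains

Call a cycle *free* if it has no arc of $D$. Choose as many free cycles as possible, with repetitions allowed, whose sum is at most $f$. The remaining circulation contains no free cycle. Each component of its support therefore contains an arc of $D$. Call these at most $k$ components *anchors*.

The anchors and the chosen cycles are the *pieces*. Let $\mathcal I$ be the graph on the pieces in which two pieces are adjacent if they share a vertex. This graph is connected. Deleting any chosen cycle $C$ disconnects it, since otherwise $f-C$ would be a cheaper tour.

Fix a spanning tree $\mathcal T$ of $\mathcal I$. Its leaves are anchors, so it has at most $k$ vertices of degree at least three. The pieces that are neither anchors nor of degree at least three form at most $2k$ maximal paths in $\mathcal T$. We call these paths *runs*.

**Lemma 2.** Let $R_1,\dots,R_\rho$ be a run.

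1. For $2\le i\le\rho-1$, the cycle $R_i$ meets no other piece except $R_{i-1}$ and $R_{i+1}$.
2. For $2\le i\le\rho-2$, the intersection $L_i=R_i\cap R_{i+1}$ is a path, possibly a single vertex.

**Proof.** Suppose that $R_i$ meets a further piece $Y$. The path from $R_i$ to $Y$ in $\mathcal T$ has $R_{i-1}$ or $R_{i+1}$ in its interior. Deleting that piece leaves two subtrees, joined in $\mathcal I$ by the edge $R_iY$. This contradiction proves the first part.

For the second part, put $C=R_i$ and $C'=R_{i+1}$, and assume that they share at least two vertices. Choose $a\in C\cap R_{i-1}$ and $a'\in C'\cap R_{i+2}$. By the first part, $a\notin C'$ and $a'\notin C$. Replacing $C+C'$ by any closed walk through $a$ and $a'$ keeps the support connected.

Let $y$ and $x$ be the common vertices of the two cycles immediately before and after $a$ on $C$. Define $y'$ and $x'$ in the same way for $a'$ on $C'$. All common vertices lie on both $C[x,y]$ and $C'[x',y']$. Hence
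$$C[y,x]\,C'[x,y']\,C'[y',x']\,C[x',y]\quad\text{and}\quad C[y,x]\,C[x,y']\,C'[y',x']\,C'[x',y]$$
are closed walks through $a$ and $a'$, each at most $C+C'$ as a vector. The first is strictly cheaper than $C+C'$ unless $x=x'$, and the second unless $y=y'$. Optimality gives both equalities.

This holds for all choices of $a$ and $a'$. Thus $C[x,y]$ and $C'[x,y]$ meet no piece other than $C$ and $C'$. If these two paths differ, replace the more expensive one by a second copy of the cheaper one. Its arcs then carry two units, so we obtain a cheaper tour. The paths therefore coincide, and they form $C\cap C'$. □

For each run with $\rho\ge5$, call $J=R_3+\dots+R_{\rho-2}$ a *chain*. Its *links* are the pairwise vertex-disjoint paths $L_2,\dots,L_{\rho-2}$. The first and last are its *end links*, and the others are its *inner links*. Each cycle of the chain consists of two links and two *connecting paths* between them.

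By Lemma 2, $f=2$ on links and $f=1$ on connecting paths. Different chains are vertex-disjoint, and a chain meets the pieces outside it only in its end links.

Let $\bar P_J$ be the path through $L_2,\dots,L_{\rho-2}$ in this order, using one connecting path of each cycle. Let $\bar P'_J$ be the path through the same links in the opposite order, using the other connecting paths. Removing the arcs of the end links gives paths $P_J$ and $P'_J$, and
$$J=L_2+L_{\rho-2}+P_J+P'_J.$$

Put $f_0=f-\sum_JJ$. Its support still contains all end links. At most $k+4\cdot2k=9k$ chosen cycles lie outside the chains. Since we chose as many free cycles as possible, the support of $f_0$ has no $9k+1$ vertex-disjoint free cycles. By Lemma 1, a set $X_0$ of at most $t(9k+1)$ of its vertices meets all its free cycles.

### 3.2 Choosing the Paths

Given a partition of the vertices into two sides, an arc *crosses* if its ends lie on different sides.

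**Lemma 3.** Let $\Gamma$ be a connected digraph, possibly with parallel arcs. Let $X$ be a nonempty vertex set such that $\Gamma-X$ is acyclic and every vertex outside $X$ has in-degree at least two in $\Gamma$. There is a set $\Pi$ of at most $2|X|$ arcs with the following property. In every partition into two nonempty sides that no arc of $\Pi$ crosses, some vertex is the head of two crossing arcs.

**Proof.** Call a partition into two sides *sparse* if no vertex is the head of two crossing arcs. We build $\Pi$ and group vertices into classes. The invariant is that every sparse partition not crossed by $\Pi$ keeps each class on one side.

Start with $\Pi=\emptyset$ and the singletons of $X$ as classes. Process the other vertices in topological order. For the next vertex $w$, choose two entering arcs. Their tails already belong to classes. If they belong to the same class, add $w$ to it, which preserves the invariant by sparseness. Otherwise, put both arcs in $\Pi$, merge the two classes and add $w$.

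Afterwards, while several classes remain, put an arc joining two of them in $\Pi$ and merge them. There are $|X|-1$ mergers in total, each using at most two arcs. One class remains, so a sparse partition not crossed by $\Pi$ has an empty side. □

A vertex in the support of $f_0$ is a *node* if it is an end of an arc of $D$ or receives at least two units of $f$. In particular, all vertices of end links are nodes. Every other vertex of this support has exactly one entering and one leaving arc in the support of $f$.

The support of $f_0$ thus splits into *threads*, which run from node to node with no node in their interior. A thread is *thick* if it is a single arc that lies in $D$ or has $f\ge2$. Every other thread is *thin*: it avoids $D$ and has $f=1$ throughout. A thin thread has distinct ends, because otherwise it could be deleted from $f$.

Define a digraph $\Gamma$ on the nodes. It has one arc for each thin thread, two parallel arcs for each thick thread, and one arc for each of the paths $P_J$ and $P'_J$. It is connected because the support of $f$ is.

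To obtain $X$, replace each non-node of $X_0$ by the head of its thread. Then add the ends of the arcs of $D$ and the heads of all $P_J$ and $P'_J$. We have $|X|\le t(9k+1)+6k$, and $\Gamma-X$ is acyclic. Every node outside $X$ receives at least two units of $f$, so it has in-degree at least two in $\Gamma$.

Apply Lemma 3. Call a thin thread *protected* if its arc belongs to $\Pi$. Let $Q_1,\dots,Q_r$ be the protected threads together with all paths $P_J$ and $P'_J$. Then $r\le2|X|+4k\le g(k)$. For $b=f-\sum_iQ_i$ we have $\ell\le b\le u$ and
$$b=0\ \text{ on the arcs of the }Q_i,\qquad b=f\ \text{ on all other arcs.}\tag{1}$$

Since capacities outside $D$ are at least two, (1) implies
$$b(e)<u(e)\ \Longrightarrow\ f(e)<u(e)\ \text{ or }\ e\text{ lies on an inner link.}\tag{2}$$

### 3.3 Overloaded Links

The next lemma deals with the exception in (2).

**Lemma 4.** Let $\mathcal J$ be a set of chains. Let $f'\ge\ell$ be a circulation such that $f\le f'\le f+1$ on these chains, and $f'\le u$ on all arcs outside their inner links. Put $h=f'-\sum_{J\in\mathcal J}J$.

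Let $H$ be the undirected graph on $V$ consisting of the support of $h$ and, for each $J\in\mathcal J$, an extra edge from a vertex of one end link to a vertex of the other. If $D$ lies in one component of $H$, then $c(f')\ge c(f)$.

**Proof.** The vector $h$ is a circulation. On chains in $\mathcal J$, it is at least one on end links and at most one on inner links. Call the components of $(V,\operatorname{supp}h)$ *parts*. Each end link of these chains lies within one part.

Form an undirected multigraph $\mathcal A$ whose vertices are the parts and the inner links of the chains in $\mathcal J$. Each cycle $R_i$ of such a chain is an edge joining its two links, where an end link is represented by its part. By assumption, one component of $\mathcal A$ contains all parts with an arc of $D$. Discard the other components.

Consider in turn each remaining inner link $\Lambda$ that shares an arc with a remaining part. If both cycles at $\Lambda$ are still present, add an edge from $\Lambda$ to that part. The graph was connected, so the new edge closes a cycle through one of the two old edges at $\Lambda$. Delete that old edge. The graph stays connected.

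Let $f''$ be the sum of the remaining chain cycles and the restriction of $h$ to the remaining parts. A link with no remaining cycle is a leaf of $\mathcal A$. Every other link is contained in a remaining cycle, so the adjacencies at it are actual intersections. Hence the support of $f''$ is connected.

We have $f''\le f'$, with equality on $D$. On each inner link of a chain in $\mathcal J$, we have $f''\le2$. Thus $f''$ is a tour, and $c(f)\le c(f'')\le c(f')$. □

### 3.4 Excluding Negative Cycles

We show that $b$ has no negative residual step cycle. For the argument we allow some additional backward steps.

A forward step on $e$ is *permitted* if $b(e)<u(e)$. A backward step on $e$ is permitted if $f(e)>\ell(e)$ and $e$ is not on a protected thread. Thus the permitted steps are the residual steps of $b$ and the backward steps on all $P_J$ and $P'_J$.

A closed walk of permitted steps is *tame at* a chain $J$ if at least one of the following holds:

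- **(i)** It has no backward step on $J$.
- **(ii)** It has no forward step on an inner link of $J$, and its backward steps on $J$ lie all on $\bar P_J$ or all on $\bar P'_J$.

It is *tame* if it is tame at every chain. Both conditions are preserved when the set of steps on $J$ shrinks.

**Lemma 5.** If $b$ has a negative residual step cycle, then there is a tame negative step cycle.

**Proof.** We process the chains one at a time. We maintain a negative step cycle $Z$ that is tame at the processed chains and has no backward step on $P_J$ or $P'_J$ for any unprocessed $J$. Processing a chain will introduce new steps only on that chain.

Let $J$ be the next chain and $P=P_J$. Consider the negative step cycles that use only steps of $Z$ and steps in either direction on $P$. Replace $Z$ by one with the fewest steps outside $P$.

The steps of $Z$ on $P$ are now consecutive. Otherwise, two vertices of $P$ split $Z$ into two sections that both contain steps outside $P$. Closing each section along $P$ gives two closed walks of total cost $c(Z)$. One of them contains a negative step cycle with fewer steps outside $P$, a contradiction. In particular, the steps of $Z$ on $P$ are all forward or all backward.

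If $Z$ has no forward step on an inner link of $J$, it satisfies (ii). Otherwise all its steps on $P$ are forward. It then satisfies (i) unless it takes a backward step on an arc $e=xy$ of an end link of $J$.

In this last case, let $p$ be the tail of the first and $q$ the head of the last inner-link arc in its section on $P$. Then $Z$ consists of

- the backward step from $y$ to $x$,
- a section $A$ from $x$ to $p$,
- the path $P[p,q]$,
- a section $A'$ from $q$ to $y$.

Neither $A$ nor $A'$ has a step on an inner link of $J$, and their backward steps on $J$ lie on end links.

One of $\bar P_J,\bar P'_J$ begins with the link containing $e$. Call it $P_1$. The other, $P_2$, ends with that link. Both contain $p$ and $q$. Let $Z_1$ be $A$ followed by $P_1[x,p]$ backwards, and let $Z_2$ be $A'$ followed by $P_2[q,y]$ backwards.

Both closed walks satisfy (ii). Since $P_1[x,p]$ and $P_2[q,y]$ contain $e$,
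$$c(Z_1)+c(Z_2)\le c(A)+c(A')-2c(e)<c(Z)<0.$$
One of them therefore contains a negative step cycle that is tame at $J$. □

**Lemma 6.** Every tame negative step cycle $Z$ has backward steps on two distinct unprotected thin threads with the same head.

**Proof.** Put $f'=f+Z$, and let $\mathcal J$ consist of the chains at which $Z$ satisfies (i). By (2) and tameness, $f'$ meets the bounds required in Lemma 4. Since $c(f')<c(f)$, the graph $H$ of that lemma has a component containing some, but not all, arcs of $D$. Membership in this component splits the nodes into two nonempty sides.

We check which arcs of $\Gamma$ can cross.

- A thick thread belongs to $H$. It lies in $D$ or has $f\ge2$, so $f'\ge1$ on it. Also $h\ge1$ on the end links of chains in $\mathcal J$.
- The two end links of every chain lie in the same component of $H$. For $J\in\mathcal J$, the extra edge joins them. Otherwise (ii) holds, so one of $\bar P_J,\bar P'_J$ loses flow only on links and is contained in $H$. Hence the arcs for $P_J$ and $P'_J$ do not cross.
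- A thin thread on which $Z$ has no backward step is contained in $H$. This includes every protected thread.

Thus every crossing arc represents an unprotected thin thread with a backward step of $Z$. In particular, no arc of $\Pi$ crosses, and Lemma 3 gives the two threads. □

**Lemma 7.** The vector $b$ has no negative residual step cycle.

**Proof.** Let $U$ be the union of the unprotected thin threads. It contains no arc of a chain. On its arcs, $b=f=1$, $\ell=0$ and $u\ge2$, so steps in both directions are permitted.

First, $U$ is a forest as an undirected graph. Otherwise, by genericity, some undirected cycle in $U$ has negative cost in one of its two orientations. This step cycle is tame and consists of whole threads. By Lemma 6, it traverses two threads with a common head backwards. It then leaves that head twice, which is impossible.

Suppose that the lemma fails. By Lemma 5, we can choose a tame negative step cycle $Z$ with the fewest steps outside $U$. Lemma 6 gives threads $T_1,T_2\subseteq U$ with a common head $w$, and arcs $a_i\in T_i$ on which $Z$ steps backwards. Let $v_i$ be the head of $a_i$. The cycle leaves $v_i$ along $a_i$, so $v_1\ne v_2$.

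The unique undirected path $T$ in $U$ from $v_1$ to $v_2$ follows $T_1$ forwards to $w$ and then $T_2$ backwards. It contains neither $a_1$ nor $a_2$. The two sections of $Z$ between $v_1$ and $v_2$ begin with $a_1$ and $a_2$, respectively. Each of them therefore contains a step outside $U$.

Close both sections along $T$, in opposite directions. The resulting closed walks are tame and have total cost $c(Z)<0$. One contains a tame negative step cycle with fewer steps outside $U$ than $Z$. This is a contradiction. □

### 3.5 The Algorithm

**Proof of Theorem 2.** By Lemma 7 and genericity, every residual step cycle of $b$ with a nonzero vector has positive cost. This proves the first assertion.

By (1), each path $Q=Q_i$ uses only arcs with $b<u$. Suppose that $Q^*$ is a cheaper path with the same ends on such arcs. Put $f'=f-Q+Q^*$. Let $\mathcal J$ consist of all chains except the one containing $Q$, if there is one.

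The bounds required in Lemma 4 follow from (2), except on the inner links of the excluded chain. There $f-Q=1$, so $f'\le2$ and they hold as well.

Every arc of $\Gamma$ has both ends in one component of the resulting graph $H$. For the arc representing $Q$, they are joined by $Q^*$. For chains in $\mathcal J$, they are joined through the end links and the extra edge. All other represented paths are contained in $H$. As $\Gamma$ is connected, Lemma 4 gives $c(f')\ge c(f)$, a contradiction. Uniqueness of the cheapest path follows from genericity. □

**Proof of Theorem 1.** Make the costs generic. For every sequence $(x_1,y_1),\dots,(x_r,y_r)$ of at most $g(k)$ vertex pairs, do the following, skipping the sequence if a step fails.

1. Compute a cheapest integer vector $b$ between $\ell$ and $u$ whose balance at each $v$ is $|\{i:x_i=v\}|-|\{i:y_i=v\}|$.
2. For each $i$, compute a cheapest path $Q_i$ from $x_i$ to $y_i$ on the arcs with $b(e)<u(e)$.
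3. Record $b+\sum_iQ_i$ if it is a tour.

Return the cheapest recorded tour, or report infeasibility if there is none. If a tour exists, Theorem 2 shows that some sequence reproduces an optimal one. There are $n^{O(g(k))}$ sequences, which gives the stated running time. □

**Corollary 1.** For every fixed $k$, the problem $k$-SWP is solvable in polynomial time when $u(v)\ge2$ for every non-terminal $v$.

**Proof.** Replace each vertex $v$ by a zero-cost arc $v^-v^+$ of capacity $u(v)$. Its lower bound is one for terminals and zero otherwise. Replace each original arc $vw$ by an arc $v^+w^-$ of the same cost and infinite capacity. Tours correspond to feasible closed walks of the same cost, and Theorem 1 applies. □

In particular, for fixed $k$ we can find a cheapest closed walk that visits every terminal exactly once and every other vertex at most twice.

## 4 A FASTER ALGORITHM WITH EXTRA VISITS

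In this section the visit bounds are arbitrary and the costs are not perturbed.

**Theorem 3.** Given a feasible instance of $k$-SWP with integer costs at most $C$, where $C\ge1$, a randomized algorithm running in time $2^k(nC)^{O(1)}$ finds, with probability at least $2/3$, a closed walk through all terminals such that

- its cost is at most the optimum of the instance;
- every vertex $v$ is visited at most $u(v)+2$ times;
- a vertex with $u(v)=1$ is visited once if it is a terminal, and at most twice otherwise.

**Proof.** Keep only the cheapest of any parallel arcs. Some optimal walk is a concatenation of $k$ paths, so we may assume that $u\le k$.

Put $u'(v)=u(v)-1$ for terminals and $u'(v)=u(v)$ otherwise. Build a digraph $G'$ with one *terminal copy* of each terminal, and with $\lfloor u'(v)/2\rfloor+1$ *ordinary copies* of each $v$ for which $u'(v)\ge1$. For every arc $vw$, join every copy of $v$ to every copy of $w$ at the same cost. It suffices to find a closed walk of at most optimal cost in $G'$ that visits each terminal copy once and each ordinary copy at most twice. We identify $K$ with the terminal copies and fix $s\in K$.

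*The polynomial.* Give each arc of $G'$ a variable $x_e$, and work in characteristic two. For $S\subseteq K$, let $\Delta_S$ be the sum of the monomials of all families of vertex-disjoint cycles that cover $S$ and avoid $K\setminus S$. This is the determinant of the variable adjacency matrix of $G'-(K\setminus S)$, with ones on the diagonal at the ordinary copies. Define
$$\Phi=\sum_{s\in S\subseteq K}\Delta_S\,\Delta_{K\setminus S}.$$

A term consists of a red and a blue family of cycles, with $s$ red. Their sum is a circulation that visits each terminal copy once and each ordinary copy at most twice. Suppose that some terminal lies outside the component of $s$. Exchange the colors in the component of the first such terminal. This pairs the term with a different term having the same monomial, and the two cancel. Hence every monomial of $\Phi$ has all terminals in one component.

*A monomial of optimal cost.* Take an optimal walk $W$. Regard one visit of each terminal as a visit to a separate vertex, its terminal copy.

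Construct an undirected multigraph as follows. For each vertex $v$ visited $d\ge1$ times, create vertices $v^-$ and $v^+$. Join them by one *auxiliary edge* if $d$ is odd, and by two if $d$ is even. For each traversal of an arc $vw$ by $W$, add an edge $v^+w^-$. This multigraph is connected and all its degrees are even.

Take an Euler tour and omit the auxiliary edges. This orders the traversals cyclically and pairs their ends at each vertex $v$. A pair consists of two entering ends, two leaving ends, or one of each. Call the last kind *mixed*. Each mixed pair uses one auxiliary edge. The number $\mu$ of mixed pairs at $v$ therefore satisfies $\mu\le2$ and $\mu\equiv d\pmod2$, and there are $(d-\mu)/2$ pairs of each other kind.

Assign each mixed pair to its own copy of $v$. Match the entering pairs with the leaving pairs, and assign each match to a further copy. This uses $(d+\mu)/2\le\lfloor d/2\rfloor+1$ copies, so enough are available. Each terminal copy receives one mixed pair.

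The traversals have now become arcs of $G'$ of total cost $c(W)$. These arcs are distinct. Two equal arcs would be paired at both ends and would form the entire cyclic order, leaving no mixed pair.

The terms of $\Phi$ with this monomial correspond to colorings of the arcs in which mixed pairs have equal colors, all other pairs have different colors, and $s$ is red. The cyclic order determines the coloring. It is consistent because the number of non-mixed pairs is even. The monomial therefore has coefficient one.

*The algorithm.* Substitute $x_e=a_ez^{c(e)}$, with the $a_e$ chosen at random from a field of characteristic two and sufficiently large polynomial size. The resulting polynomial in $z$ can be computed by determinants and interpolation in time $2^k(nC)^{O(1)}$. By the Schwartz–Zippel lemma [12], its least exponent equals the least cost $\gamma\le c(W)$ of a monomial of $\Phi$ with high probability.

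Examine the arcs one at a time, deleting an arc if a monomial of cost $\gamma$ survives. Use fresh random values in each test. The field size can be chosen so that all tests are correct with probability at least $2/3$. The remaining arcs are then exactly the support of a monomial of cost $\gamma$.

On these arcs, compute a cheapest circulation that uses every arc, visits terminal copies once and visits ordinary copies at most twice. It costs at most $\gamma$ and has all terminals in one component. An Euler tour of that component gives the required walk. □

## 5 CONCLUSION

For a fixed number of terminals, the hardness of directed SCP depends on the presence of vertices that may be visited only once. Table 1 compares this with the routing of prescribed pairs, where no constant number of visits removes the hardness.

| visits per vertex | cheapest closed walk through $k$ terminals | $k$ paths with prescribed ends |
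|---|---|---|
| $1$ | NP-hard for $k\ge2$ [8] | NP-hard for $k\ge2$ [8] |
| $q\ge2$ | **polynomial for every fixed $k$** | NP-hard for $k\ge3q-1$ [3] |

Table 1. Complexity in general digraphs. The hardness results already hold for feasibility. The bold entry is Corollary 1.

We have not determined whether the exact problem is fixed-parameter tractable in $k$. Theorem 3 achieves such a running time only with randomization, polynomially bounded costs and extra visits. A smaller question is whether the set $X_0$ in Section 3.1 can always be chosen of size polynomial in $k$. This would make the exponent in Theorem 1 polynomial as well.
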